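# Spatial point processes with exactly Gaussian Fourier transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Whittle likelihood treats the discrete Fourier transform (DFT) of a point pattern on a bounded frequency region $D\subset\mathbb R^d$ as if it came from a Gaussian field. We ask whether this can be exactly true, and how many points it takes. It cannot be true if $D$ contains the origin. If $D$ is bounded away from the origin, then every square-integrable stationary field has the same Fourier transform on $D$ as some stationary point process. For $d\le3$ and $D=\{d_0<\|\omega\|_\infty<d_1\}$, the critical intensity for exact Gaussianity lies between $(d_1^d-d_0^d)/(d\pi^d)$ and $d_1^d/(d\pi^d)$, and these bounds meet as $d_0\to0$. Below the lower bound, Gaussianity fails in a strong sense. Among ergodic processes whose points have conditional densities, the DFT on $D$ determines the whole pattern, and its law determines the intensity and the law of the process.

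*Keywords and phrases:* Bartlett's spectrum, identifiability, information dimension, realizability, Whittle likelihood.

## 1 Introduction

Frequency domain methods for spatial point patterns go back to Bartlett (1964). Rajala et al. (2023) computed the moments of the tapered DFT. Yang and Guan (2024) proved that finitely many DFT ordinates are asymptotically independent and Gaussian, and built a Whittle likelihood on a fixed bounded region $D$. In practice they take $D$ to be a cube with a small central cube removed.

The likelihood, however, uses all of $D$ at once, and the DFT need not be Gaussian at that scale. This is why a fourth-order spectrum appears in the variance of their estimator. One might expect such non-Gaussian terms to be unavoidable, since a point pattern is a positive measure made of unit masses, whereas a Gaussian field is unbounded in both directions. To our knowledge, the question has not been studied.

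The closest constructions concern other targets. On the line, Logan (1984) represented a bounded band-pass signal as a filtered train of equal impulses. Stealthy processes are those whose Fourier transform vanishes on a region; see Lachièze-Rey (2025) and Björklund (2026). Torquato et al. (2015) studied them by comparing the number of Fourier constraints with the $d$ coordinates of each point. Lagarias and Rodgers (2021) matched the band-limited correlations of two point processes. None of these works prescribes a Gaussian law.

In this article, we show that exact Gaussianity is possible and find its cost. Section 2 defines the limiting DFT on $D$. In Section 3, we realize an arbitrary stationary field as the limiting DFT of a point process, using two constructions. The first is a periodic set whose small displacements produce every small bounded field on $D$, with asymptotically no coordinate to spare. The second is a finite set of points that acts on $D$ almost as a negative point, which lets us absorb the large values of the field. The matching lower bound rests on the idea of information dimension (Wu and Verdú, 2011; Geiger and Koch, 2019).

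In Section 4, we describe what replaces Gaussianity at lower intensities. Recovery of point masses from low frequencies is known for signals of finite rate of innovation (Vetterli et al., 2002) and under a separation condition (Candès and Fernandez-Granda, 2014). Thresholds at the information dimension are known for $\psi^*$-mixing sequences measured by Gaussian random matrices (Jalali and Poor, 2017; Gutman and Śpiewak, 2025). Our result concerns the Fourier transform on any bounded open symmetric region. It needs no separation, independence or mixing, and it also identifies the unknown law. Section 5 applies it to the models of Yang and Guan (2024).

All proofs are in the Appendix.

## 2 The DFT on a bounded frequency region

### 2.1 Preliminaries

Write $\widehat F(\omega)=\int F(x)e^{-i\omega\cdot x}dx$. A *point process* $X$ will mean a simple, strictly stationary point process on $\mathbb R^d$ with intensity $\lambda>0$ and square-integrable counts in bounded sets. We identify a set with its counting measure, so that $X(F)=\sum_{x\in X}F(x)$.

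For Schwartz functions $F$, we have $\operatorname{var}X(F)=\int|\widehat F|^2dS$, where $S$ is Bartlett's spectral measure. This measure is translation bounded (Daley and Vere-Jones, 2003, Section 8.2). Its density, where it has one, is denoted by $f$.

Throughout, $D$ is a nonempty, bounded, open and symmetric subset of $\mathbb R^d$, and
$$\beta=(2\pi)^{-d}|D|.$$
Let $\mathcal S_D$ be the real Schwartz functions whose Fourier transforms have compact support in $D$. Constants $C$ may change from line to line.

### 2.2 The limiting DFT

Let $\mathcal J_{h,n}$ be the uncentered DFT of Yang and Guan (2024), with a continuous taper $h$ on a window $D_n$ of side lengths $A$. For $F\in\mathcal S_D$,
$$(2\pi)^{-d/2}\Big(|D_n|\int h^2\Big)^{1/2}\int_D\overline{\widehat F}\,\mathcal J_{h,n}\,d\omega=\sum_{x\in X}h(x/A)F(x)\longrightarrow h(0)X(F)$$
as the window grows. We therefore call $\{X(F):F\in\mathcal S_D\}$ the *limiting DFT on $D$*.

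**Definition 2.1.** $X$ is *Gaussian on $D$* if its limiting DFT on $D$ is a Gaussian family and $S$ has an almost everywhere positive density $f$ on $D$.

### 2.3 A noisy observation of the DFT

Fix a real even Schwartz function $\psi$ with $\widehat\psi>0$ on $D$ and $\widehat\psi=0$ elsewhere. Put $Y=\psi*X$.

The field $Y$ carries the same information as the limiting DFT. Indeed, each $F\in\mathcal S_D$ equals $\psi*F'$ for some $F'\in\mathcal S_D$. Conversely, if $\phi_m\in\mathcal S_D$ and $0\le\widehat\phi_m\uparrow1_D$, then $X(\phi_m*\psi)\to Y(0)$ in $L^2$.

Let $W$ be Gaussian white noise independent of $X$. For $s>0$, define
$$O_s=\sqrt s\,Y+W,\qquad \mathcal E(s)=\mathbb E\big(Y(0)-\mathbb E[Y(0)\mid O_s]\big)^2. \tag{2.1}$$
The function $\mathcal E$ depends only on the law of the limiting DFT.

## 3 Point processes with a Gaussian DFT

### 3.1 Existence

We need one assumption on the region.

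**Assumption 3.1.** $\overline D\subset[-d_1,d_1]^d\setminus\{0\}$. The number $\lambda_0$ exceeds $d_1^d/(d\pi^d)$ if $d\le3$, and exceeds $d_1^d/\pi^d$ if $d\ge4$.

**Theorem 3.1 (Realization of an arbitrary field).** *Under Assumption 3.1, there is $C=C(D,\lambda_0)$ with the following property. Let $Z$ be a measurable, strictly stationary real field with $\mathbb EZ(0)^2<\infty$, and let $\lambda\ge\lambda_0+C\,\mathbb E|Z(0)|$. Then there is a point process $X$ of intensity $\lambda$, jointly stationary with $Z$, such that almost surely*
$$\sum_{x\in X}F(x)=\int F(x)Z(x)\,dx\qquad\text{for all }F\in\mathcal S_D.$$
*If $Z$ is mixing, then $X$ is ergodic.*

*Proof.* See Appendix A. ∎

A stationary Gaussian field with a spectral density is mixing. Taking $Z$ to be such a field gives the following.

**Corollary 3.1.** *Under Assumption 3.1, let $f$ be any positive, even, integrable function on $D$. For every $\lambda\ge\lambda_0+C(\int_Df)^{1/2}$, some ergodic point process of intensity $\lambda$ is Gaussian on $D$ with spectral density $f$ there.*

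**Remark 3.1.** For these processes, all cumulant spectra of order three and higher vanish when all their frequencies lie in $D$. In particular, the terms $\Omega_2$ and $S_2$ of Yang and Guan (2024) are zero. For large $\lambda$, one may take the Poisson value $f=(2\pi)^{-d}\lambda$.

### 3.2 The critical intensity

**Theorem 3.2 (Necessary conditions).** *If $X$ is Gaussian on $D$, then $0\notin D$ and $\lambda\ge\beta/d$. Moreover,*
$$\lambda\|F\|_1\ge\Big(\frac2\pi\int_D|\widehat F|^2f\Big)^{1/2},\qquad F\in\mathcal S_D.$$

*Proof.* See Appendix B. ∎

The last inequality shows that the square root in Corollary 3.1 has the right order when $f$ is multiplied by a large constant. Multiplying $f$ by a small constant instead gives our answer to the question of cost.

**Corollary 3.2.** *Let $d\le3$ and $D=\{d_0<\|\omega\|_\infty<d_1\}$ with $d_0>0$. The infimum $\lambda_G(D)$ of the intensities of processes that are Gaussian on $D$ satisfies*
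$$\frac{d_1^d-d_0^d}{d\pi^d}\le\lambda_G(D)\le\frac{d_1^d}{d\pi^d}.$$

Thus $\lambda_G(D)\to d_1^d/(d\pi^d)$ as $d_0\to0$, although no intensity suffices for the full cube.

## 4 Identification below the critical intensity

If $X$ is Gaussian on $D$, its DFTs on disjoint symmetric parts of $D$ are independent. Below the intensity $\beta/d$, we find instead that the DFT on $D$ determines the DFT at every other frequency. We assume that each point has a conditional density given all the others.

**Assumption 4.1.** $X$ is ergodic. There are a probability measure $\nu$ on configurations and a measurable $\rho\ge0$ such that, for all measurable $q\ge0$,
$$\mathbb E\sum_{x\in X}q(x,X\setminus x)=\iint q(x,\eta)\rho(x,\eta)\,dx\,\nu(d\eta). \tag{4.1}$$

**Theorem 4.1 (Identification from a bounded region).** *Let $d\ge1$ and suppose that $X$ satisfies Assumption 4.1.*

1. *We have $\liminf_{s\to\infty}s\,\mathcal E(s)=\min(d\lambda,\beta)$.*
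2. *If $\lambda<\beta/d$, then $X$ is almost surely a measurable function of its limiting DFT on $D$.*
3. *Let $\lambda<\beta/d$, and let $X'$ be a process of any intensity that satisfies Assumption 4.1. If the limiting DFTs of $X$ and $X'$ on $D$ have the same law, then $X$ and $X'$ have the same law.*

*Proof.* See Appendix C. ∎

**Remark 4.1.** Only the volume of $D$ enters, and not its shape or location. Condition (4.1) cannot be dropped: a sufficiently fine, randomly shifted lattice is invisible on any bounded region that excludes the origin.

## 5 Examples

### 5.1 Standard models

Condition (4.1) holds, with $\nu$ the law of $X$, whenever $X$ has a Papangelou conditional intensity. This covers Neyman–Scott and log-Gaussian Cox processes. It also covers determinantal processes whose kernel has Fourier transform bounded by a constant less than one (Georgii and Yoo, 2005).

For a Hawkes process, apply the Mecke formula to its Poisson process of clusters, whose laws are absolutely continuous. This gives (4.1) with $\nu$ the law of $X$ plus a Poisson number of independent Gaussian points.

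### 5.2 The region used by Yang and Guan

The simulations of Yang and Guan (2024) use $d=2$, $d_0=\pi/10$ and $d_1=2\pi$. Here $\beta=3.99$, and Corollary 3.2 gives
$$1.995\le\lambda_G(D)\le2.$$
Their determinantal model has $\lambda=1$ and their log-Gaussian Cox model has $\lambda\approx1.65$, so Theorem 4.1 identifies both.

For the latter, their misspecified Whittle fit gives an intensity near $2.4$, which they attribute to a lack of information in the periodogram on $D$. Theorem 4.1 shows that the DFT on the same region, with its phases retained, identifies the true intensity without a parametric model.

## 6 Concluding remarks and possible extensions

Removing the lowest frequencies is usually motivated by bias. Our results show that it also removes every restriction on the law of the limiting DFT, provided the intensity is large enough.

Several questions remain. The bounds in Corollary 3.2 differ for fixed $d_0$, and for $d\ge4$ our upper bound loses a factor $d$. The processes in Theorem 3.1 are built on a periodic set, and we do not claim that they are mixing or satisfy (4.1). We also do not prove a converse to parts 2 and 3 of Theorem 4.1, or a rate of recovery from a finite window.

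## Appendix A. Proof of Theorem 3.1

In this appendix, frequencies are measured in cycles, $\xi=\omega/(2\pi)$. After rescaling space, $K=\overline D$ is a compact subset of $(-1,1)^d\setminus\{0\}$, and $\lambda_0$ equals $2^d/d$ for $d\le3$ and $2^d$ for $d\ge4$.

Write $\mu\equiv\mu'$ if two tempered distributions agree on $\mathcal S_D$. Fix a real even Schwartz function $\chi$ such that $\widehat\chi=1$ on $D$ and $K_1=\operatorname{supp}\widehat\chi$ is compact and excludes the origin. Then $\chi*\mu\equiv\mu$.

### A.1 Realization of small bounded fields

**Lemma A.1.** *There are a lattice $L\subset\mathbb Q^d$ and an $L$-periodic set $P$ of density $\lambda_0$ with $P\equiv0$. There is also a bounded linear map $T:L^\infty(\mathbb R^d)\to\ell^\infty(P;\mathbb R^d)$, commuting with translations by $L$, such that*
$$-\sum_{p\in P}(Te)_p\cdot\nabla\delta_p\equiv e. \tag{A.1}$$

*Proof.* **Step 1: the set.** Let $d\le3$. Define a lattice $M\subset\mathbb R^{d-1}$ by
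$$M=\{0\}\ \ (d=1),\qquad M=\mathbb Z\ \ (d=2),\qquad M=\mathbb Z(\tfrac23,1)+\mathbb Z(0,2)\ \ (d=3).$$
It has covolume $2^{d-1}/d$ and meets $(-1,1)^{d-1}$ only at the origin.

Each coset of $M$ meets this cube in an affinely independent set. This is clear for $d\le2$. For $d=3$, the set has at most three points, with distinct first coordinates. If there are three, the outer two have the same second coordinate, and that of the middle one differs from it by $\pm1$.

Let $L$ have dual lattice $L^*=M\times\mathbb Z$, and put
$$P=L\cup(L+\theta),\qquad\theta=(t,\tfrac12),\quad t\in\mathbb R^{d-1}.$$
Its density is $2^d/d$. Its Fourier transform is supported on $L^*$, which misses $K$, so $P\equiv0$.

**Step 2: nondegeneracy.** We choose $t$ so that, whenever $\Xi\subset K$ lies in one coset of $L^*$, the vectors
$$(\xi,\ e^{-2\pi i\xi\cdot\theta}\xi)\in\mathbb C^{2d},\qquad\xi\in\Xi, \tag{A.2}$$
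are linearly independent. The last coordinate splits $\Xi$ into at most two layers, each affinely independent.

Suppose there are two layers. Their heights differ by one, so neither height is zero, and each layer is linearly independent. At $t=0$, the phase in (A.2) is constant on each layer and has opposite signs on the two. A linear relation therefore splits into one relation per layer, and is trivial. There are finitely many shapes for $\Xi$, each with a compact set of positions, so independence persists for all small $t$.

Take such a $t$ with $l\cdot t\notin\mathbb Z$ for all nonzero $l\in M\cap(-2,2)^{d-1}$. If $\Xi$ has one layer, its phases are then distinct. By affine independence, the solutions of $\sum c_\xi\xi=0$ form a space of dimension at most one. A nontrivial relation $(c_\xi)$ among the vectors (A.2) thus makes $(e^{-2\pi i\xi\cdot\theta}c_\xi)$ proportional to $(c_\xi)$. Hence only one $c_\xi$ is nonzero, which contradicts $0\notin K$.

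**Step 3: the map.** Set $(Te)_p=(\phi_m*e)(p)$ for $p\in L+m\theta$, $m\in\{0,1\}$, where the $\widehat\phi_m$ are smooth, compactly supported and $\mathbb C^d$-valued. By Poisson summation, (A.1) holds if
$$-\pi i\lambda_0\,(\zeta+l)\cdot\big\{\widehat\phi_0(\zeta)+e^{-2\pi il\cdot\theta}\widehat\phi_1(\zeta)\big\}=\widehat\chi(\zeta)\,1(l=0)$$
for all $\zeta\in\mathbb R^d$ and $l\in L^*$ with $\zeta+l\in D$.

Near a given $\zeta_0$, only those $l$ with $\zeta_0+l\in K$ occur. By Step 2, the corresponding rows are independent. Hence the system with right side $1(l=0)$ has a smooth local solution. Patch these solutions with a partition of unity and multiply by $\widehat\chi$. Taking real parts of $\phi_0,\phi_1$ preserves (A.1).

For $d\ge4$, take $P=L=\frac12\mathbb Z^d$. Each coset of $L^*$ meets $K$ in at most one point, which is nonzero, and Step 3 applies with a single function $\phi_0$. ∎

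**Lemma A.2.** *There is $\varepsilon_0>0$ with the following property. Let a smooth field $e$ and a locally finite random set $X_0$ be jointly stationary, with $\|e\|_\infty+\|\nabla e\|_\infty\le\varepsilon_0$. Then there is a jointly stationary point process $X_1\equiv e$ of intensity $\lambda_0$, almost surely disjoint from $X_0$.*

*Proof.* For $u\in\ell^\infty(P;\mathbb R^d)$, put
$$R(u)=\sum_{p\in P}(\delta_{p+u_p}-\delta_p+u_p\cdot\nabla\delta_p).$$
Taylor's formula gives $\|\chi*\{R(u)-R(u')\}\|_\infty\le Cr\|u-u'\|_\infty$ on the ball of radius $r\le1$. For small $r$, and then small $\varepsilon_0$, the map $u\mapsto T(e-\chi*R(u))$ is a contraction of that ball. Its fixed point $u(e)$ is Lipschitz in $e$. The points $p+u_p$ are distinct, and (A.1) gives
$$\sum_p\delta_{p+u_p}\equiv P+\{e-\chi*R(u)\}+R(u)\equiv e.$$

Let $U$ be independent and uniform modulo $L$, and set
$$X_1=\{U+p+u_p(e(\cdot+U)):p\in P\}.$$
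This process is jointly stationary with $(e,X_0)$, has intensity $\lambda_0$, and satisfies $X_1\equiv e$.

For small $\varepsilon_0$, the map $U\mapsto u_p(e(\cdot+U))$ has Lipschitz constant less than one. Each point of $X_1$ is therefore an injective function of $U$, and almost surely avoids the countable set $X_0$. ∎

### A.2 Approximation of signed masses

**Lemma A.3.** *For every $a\in\mathbb R$ and $\varepsilon>0$, there are finite sets $B$ of arbitrarily large cardinality with $\|\chi*B-a\chi\|_1<\varepsilon$.*

*Proof.* We may allow multiple points, since a small perturbation separates them.

Let $t$ be a random vector with a continuous density that is positive at the origin. Choose the density so that its Fourier transform is supported in a centered ball disjoint from $K_1$. For every $\xi\in K_1$, the variable $\xi\cdot t$ is then uniform modulo one, so
$$\mathbb E\log|1+e^{2\pi i\xi\cdot t}|=0.$$
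For small $r$, the integrand exceeds $1/2$ on $\{\|t\|\le r\}$. Conditioning on $\|t\|>r$ thus makes the mean negative, uniformly on $K_1$. This remains true after the logarithm is truncated from below at a sufficiently negative level.

The uniform law of large numbers on the compact set $K_1$ now gives $t_1,\dots,t_m$ such that
$$\mu=(\delta_0+\delta_{t_1})*\cdots*(\delta_0+\delta_{t_m})\quad\text{satisfies}\quad\sup_{K_1}|\widehat\mu|<1.$$
Then $\widehat\chi\,\widehat\mu^{\,n}\to0$ together with all its derivatives, so $\|\chi*\mu^{*n}\|_1\to0$.

Let $\mathcal G$ be the $L^1$ closure of the functions $\chi*B$. It is closed under addition and translation. Since $\mu^{*n}-\delta_0$ is a sum of unit masses, $-\chi\in\mathcal G$. Hence $\mathcal G$ contains
$$\lim_{n\to\infty}n\{\chi(\cdot+v/n)-\chi\}=v\cdot\nabla\chi,\qquad v\in\mathbb R^d.$$
It therefore contains $\sum_j\phi_j*\partial_j\chi$ for all real Schwartz functions $\phi_j$. Choosing $\widehat\phi_j=a\xi_j/(2\pi i\|\xi\|^2)$ on $K_1$ gives $a\chi\in\mathcal G$. Adding $\mu^{*n}$ makes the cardinality as large as we wish. ∎

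### A.3 Removal of the large values

Let $G=\tau\mathbb Z^d$. Take $\tau$ irrational and so small that no translate of $K_1$ by a nonzero vector of $\tau^{-1}\mathbb Z^d$ meets $D$. For every coset $G'$ of $G$, Poisson summation gives
$$\mu\equiv\sum_{q\in G'}\tau^d(\chi*\mu)(q)\,\delta_q. \tag{A.3}$$
Any $F\in L^1$ with spectrum in $K_1$ is reproduced by convolution with a fixed Schwartz function. Hence
$$\sup_x\sum_{q\in G}\{|F(x+q)|+\|\nabla F(x+q)\|\}\le C\|F\|_1. \tag{A.4}$$

Fix a small $a>0$. Apply Lemma A.3 at the values $a$, $-a$ and $0$ to obtain sets $B_+$, $B_-$ and $B_0$. We require that $\|\chi*B_0\|_1\le a$ and that $B_0$ has more than $\tau^d\lambda$ points. Choose uniformly small perturbations $B_\pm^j$ of $B_\pm$, $j\ge1$, and perturb $B_0$, so that all their points are distinct modulo $G$. If the approximations are accurate enough, (A.3) and (A.4) give
$$B^j_\pm\equiv\pm a\delta_0+\sum_{q\in G}w^j_\pm(q)\delta_q,\qquad|w_\pm^j|\le w,\qquad\sum_qw(q)\le a/2. \tag{A.5}$$

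Let $G'$ be an independent uniform coset of $G$. Start with an empty pattern and the weights $v_q=\tau^d(\chi*Z)(q)$, $q\in G'$. We run a procedure similar to the toppling of a sandpile. In round $j$, every site $q$ with $|v_q|\ge a$ *fires*. With $\sigma$ the sign of $v_q$, firing does three things:

- It adds $q+B_\sigma^j$ to the pattern.
- It subtracts $\sigma a$ from $v_q$.
- It subtracts $w_\sigma^j(q'-q)$ from every $v_{q'}$.

By (A.3) and (A.5), the pattern plus $\sum v_q\delta_q$ is equivalent to $Z$ after every round.

Let $n_q$ count the firings at $q$ in the first $J$ rounds, and let $v_q^0$ be the initial weight. The second operation reduces $|v_q|$ by exactly $a$, so
$$a\,n_q\le|v_q^0|+\sum_{q'}w(q-q')\,n_{q'}.$$
Given $G'$, these arrays are stationary, and $n_q\le J$. Minkowski's inequality therefore gives, uniformly in $J$,
$$\|n_q\|_{L^p}\le\frac2a\|v_q^0\|_{L^p}\le\frac Ca\|Z(0)\|_{L^p},\qquad p=1,2.$$
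Thus every site fires finitely often, and the weights converge to limits with $|v_q^\infty|\le a$. The final pattern $X_2$ is simple, has square-integrable counts, and has intensity at most $C\,\mathbb E|Z(0)|$. By dominated convergence, $Z\equiv X_2+\sum v_q^\infty\delta_q$.

Let $X_3$ be the union of the sets $q+B_0$ over an independent Bernoulli subset of $G'$. Choose the retention probability so that $X_0=X_2\cup X_3$ has intensity $\lambda-\lambda_0$. Then $Z\equiv X_0+e$, where
$$e=\chi*\Big(\sum_qv_q^\infty\delta_q-X_3\Big).$$
By (A.4), $\|e\|_\infty+\|\nabla e\|_\infty\le C'a$ with $C'$ independent of $a$. Take $a=\varepsilon_0/C'$ and apply Lemma A.2. The process $X=X_0\cup X_1$ has intensity $\lambda$ and satisfies $X\equiv Z$.

Finally, the Bernoulli marks can be read off an independent Poisson process. Then $X$ is an equivariant function of that process, of $Z$, and of the two uniform cosets. The translation action on the pair of cosets is ergodic, since $L^*\cap\tau^{-1}\mathbb Z^d=\{0\}$. The product of an ergodic action and a mixing action is ergodic, which proves the last assertion. ∎

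## Appendix B. Proof of Theorem 3.2

We use the following identity (Guo et al., 2005; Zakai, 2005). If $V$ is a square-integrable random element of a separable Hilbert space and $W$ is independent white noise, then the mutual information satisfies
$$I(V;\sqrt sV+W)=\frac12\int_0^s\mathbb E\big\|V-\mathbb E[V\mid\sqrt tV+W]\big\|^2dt. \tag{B.1}$$
In particular, it is at most $\frac s2\mathbb E\|V-v\|^2$ for every fixed $v$.

**Lemma B.1.** *For every point process, $\int_0^s\mathcal E(t)\,dt\le d\lambda\log s+C$ for $s\ge1$. Hence $\liminf_{s\to\infty} s\mathcal E(s)\le d\lambda$.*

*Proof.* Divide a cube $\Lambda$ of integer side into cells of side $\varepsilon=1/\lceil\sqrt s\rceil$, and let $N$ be the vector of cell counts. A nonnegative integer variable of mean $m$ has entropy at most $(1+m)\log(1+m)-m\log m$. Taking $m=\lambda\varepsilon^d$ gives
$$H(N)\le|\Lambda|\{d\lambda\log(1/\varepsilon)+C\}.$$

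Let $Y_N=\sum_{x\in X\cap\Lambda}\psi(\cdot-[x])$, where $[x]$ is the center of the cell of $x$. This is a function of $N$. With $\kappa(x)=C(1+\|x\|)^{-d-1}$,
$$|Y-Y_N|\le\varepsilon\,\kappa*X+\kappa*(X\setminus\Lambda).$$
Minkowski's inequality gives $\mathbb E\|Y-Y_N\|^2_{L^2(\Lambda)}\le C\varepsilon^2|\Lambda|+o(|\Lambda|)$.

Restricting the observation to $\Lambda$ can only increase the prediction error. Apply (B.1), first unconditionally and then given $N$, to obtain
$$\frac{|\Lambda|}2\int_0^s\mathcal E(t)\,dt\le I(Y|_\Lambda;O_s|_\Lambda)\le H(N)+\frac s2\,\mathbb E\|Y-Y_N\|^2_{L^2(\Lambda)}.$$
Divide by $|\Lambda|$ and let $\Lambda$ grow. ∎

*Proof of Theorem 3.2.* If $0\in D$, then $\mathcal S_D$ contains a nonzero $F\ge0$. The variable $X(F)$ would be nonnegative and Gaussian with positive variance, which is impossible. Hence $0\notin D$, and each $X(F)$ is centered. The last inequality of the theorem is now $\mathbb E|X(F)|\le\lambda\|F\|_1$.

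The field $Y$ is Gaussian with spectral density $g=\widehat\psi^{\,2}f$. The Wiener filter formula gives
$$s\,\mathcal E(s)=\int_D\frac{s\,g(\omega)}{1+(2\pi)^ds\,g(\omega)}\,d\omega\longrightarrow\beta.$$
Lemma B.1 yields $\beta\le d\lambda$. ∎

## Appendix C. Proof of Theorem 4.1

We show that $Y$ determines the space of its own first-order changes under displacement of the points, and that this space determines $X$. The plan is modeled on the use of Terracini's lemma and contact loci for secant varieties (Chiantini and Ciliberto, 2002). Ordinary dimension is replaced by von Neumann dimension, computed by mass transport (cf. Aldous and Lyons, 2007).

### C.1 Dimension of stationary subspaces

Let $\mathcal H$ be the real $L^2$ functions with spectrum in $D$. Its reproducing kernels $k_x$ satisfy $\|k_x\|^2=\beta$. For a stationary random closed subspace $\mathcal V$ with orthogonal projection $\Pi$, define
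$$\dim\mathcal V=\mathbb E\|\Pi k_0\|^2.$$
Then $\dim\mathcal V+\dim\mathcal V^\perp=\beta$. Nested, jointly stationary subspaces of equal dimension coincide almost surely, since the $k_x$ with $x\in\mathbb Q^d$ span $\mathcal H$.

**Lemma C.1.** *Attach nonzero vectors $v_i\in\mathcal H$ equivariantly to stationary random locations $x_i$, with $r<\infty$ vectors per unit volume on average. Their closed span has dimension at most $r$. Equality holds if they almost surely admit a biorthogonal family.*

*Proof.* Normalize the $v_i$. For any equivariant family $(w_i)$, stationarity gives
$$\mathbb E\sum_iw_i(0)^2=\mathbb E\sum_{x_i\in[0,1)^d}\|w_i\|^2. \tag{C.1}$$
The operator $F\mapsto(\langle F,v_i\rangle)_i\in\ell^2$ is closed on its maximal domain. By (C.1), that domain almost surely contains $k_x$ for all rational $x$, so it is dense.

Let $V$ be the partial isometry in its polar decomposition. Put $w_i=V^*e_i$, where $(e_i)$ is the standard basis of $\ell^2$. The initial space of $V$ is the closed span of the $v_i$, so this span has dimension $\mathbb E\|Vk_0\|^2=\mathbb E\sum_iw_i(0)^2$. Now apply (C.1). We have $\|w_i\|\le1$, with equality if $e_i$ lies in the range of the operator, which a biorthogonal family ensures. ∎

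### C.2 The tangent space

Write $\psi_x=\psi(\cdot-x)$, and let $\partial^\alpha\psi_x$ denote its derivatives in $x$. For $F\in\mathcal H$, put $\widetilde F(x)=\langle F,\psi_x\rangle$. The map $F\mapsto\widetilde F$ is injective. For a configuration $\eta$, let
$$\mathcal K(\eta)=\{F\in\mathcal H:\nabla\widetilde F=0\text{ on }\eta\}.$$
Let $Q$ be the projection onto $\mathcal K=\mathcal K(X)$. The space $\mathcal T=\mathcal K^\perp$ is the closed span of the vectors $\partial_j\psi_x$, $x\in X$.

We use (4.1) through the following consequence of Fubini's theorem.

**(G)** Suppose that a universally measurable property of $(z,\eta)$ holds, for each $\eta$, at almost every $z$. Then almost surely it holds at $(x,X\setminus x)$ for all $x\in X$.

The properties used below are Borel or coanalytic, and hence universally measurable.

**Lemma C.2.** *We have $\dim\mathcal K=(\beta-d\lambda)_+$. If $d\lambda<\beta$, the following hold almost surely.*

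*(a) For each $x\in X$, the gradient and Hessian of $\widetilde F$ at $x$ take all possible values as $F$ ranges over $\mathcal K(X\setminus x)$.*

*(b) The family $(\partial_j\psi_x)$ has a biorthogonal family $(F_{x,j})$ whose closed span is $\mathcal T$.*

*Proof.* By ergodicity, either $\mathcal K=\{0\}$ almost surely or $\mathcal K\ne\{0\}$ almost surely. In the first case, Lemma C.1 gives $\beta=\dim\mathcal T\le d\lambda$, and we are done. Assume the second case.

The map $\Phi(z)=Q\psi_z$ is real analytic. Hence the rank of $\{\partial^\alpha\Phi(z):|\alpha|<n\}$ attains its maximum $r_n$ outside a closed null set. By ergodicity, $r_n$ is not random. We claim that the derivatives of order at most two are linearly independent at almost every $z$. The proof is a count of zeros in the manner of Siegel (1955).

If the claim fails, these derivatives satisfy a nontrivial linear relation with smooth coefficients on some open set. On a smaller open set, the relation expresses some $\partial^{\alpha_0}\Phi$, $|\alpha_0|\le2$, through derivatives that precede it in graded lexicographic order. Differentiating does the same for every $\partial^\alpha\Phi$ with $\alpha\ge\alpha_0$ coordinatewise. Counting the remaining indices gives $r_n\le2n^{d-1}$.

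Take an independent uniform translate of $\varepsilon n\mathbb Z^d$. By Lemma C.1, the vectors $\partial^\alpha\Phi(z)$, with $|\alpha|<n$ and $z$ in this translate, span a subspace of $\mathcal K$ of dimension at most $2n^{d-1}/(\varepsilon n)^d$. For large $n$, this is less than $\dim\mathcal K$. So, with positive probability, some nonzero $\widetilde F$ vanishes to order $n$ at every point of the translate.

Let $b=\sup_D\|\omega\|$. Taylor's formula and Bernstein's inequality give
$$\|\widetilde F\|_\infty\le\frac{(b\sqrt d\,\varepsilon n)^n}{n!}\|\widetilde F\|_\infty\le(3b\sqrt d\,\varepsilon)^n\|\widetilde F\|_\infty.$$
This is impossible for small $\varepsilon$, which proves the claim.

Since $\mathcal K(X\setminus x)\supset\mathcal K$, gradients and Hessians can be prescribed within $\mathcal K(X\setminus x)$ at almost every location. By (G), they can be prescribed at $x$ itself. This is (a).

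Projecting the resulting functions onto $\mathcal T$ gives the unique biorthogonal family in $\mathcal T$. Apply Lemma C.1 to both families. The first has $\dim\mathcal T=d\lambda$, so $\dim\mathcal K=\beta-d\lambda$. The second spans a subspace of $\mathcal T$ of the same dimension, which proves (b). ∎

### C.3 The tangent space determines the points

**Lemma C.3.** *Let $d\lambda<\beta$, and let $X'$ be a point process jointly stationary with $X$. If $\mathcal K(X)\subset\mathcal K(X')$ almost surely, then $X'\subset X$ almost surely.*

*Proof.* For $x\in X$ and $y\in X'\setminus X$, write $x\sim y$ if $\nabla\widetilde F_{x,j}(y)\ne0$ for some $j$.

**Step 1: each $y$ is linked to infinitely many $x$.** Otherwise, the vector
$$\partial_1\psi_y-\sum_{x\sim y}\sum_j\partial_1\widetilde F_{x,j}(y)\,\partial_j\psi_x$$
is a finite sum. It lies in $\mathcal T$ and is orthogonal to every $F_{x,j}$, so it is zero by Lemma C.2(b). But its Fourier transform is $\widehat\psi$ times a nonzero exponential polynomial, which cannot vanish on the open set $D$.

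**Step 2: linked points share a second derivative.** Put $E_z=\operatorname{span}\{Q\partial_i\partial_j\psi_z:i,j\le d\}$. We show that $x\sim y$ implies $E_x\cap E_y\ne\{0\}$.

Fix a configuration $\eta$, let $Q_\eta$ project onto $\mathcal K(\eta)$, and put $\Gamma(y,z)_{ij}=\langle Q_\eta\partial_i\psi_y,\partial_j\psi_z\rangle$. On the open set of $z$ where $\Gamma(z,z)$ is invertible, define $M(z,y)=\Gamma(y,z)\Gamma(z,z)^{-1}$. Consider the pairs $(z,y)$ such that
$$\nabla\widetilde F(y)=M(z,y)\nabla\widetilde F(z)\qquad\text{for all }F\in\mathcal K(\eta). \tag{C.2}$$
They form the zero set of the real analytic function $\operatorname{tr}\{\Gamma(y,y)-M(z,y)\Gamma(z,y)\}$. Such a set is a countable union of smooth submanifolds (Bierstone and Milman, 1988, Section 2).

By Sard's theorem, almost every $z$ is a regular value of the projection $(z,y)\mapsto z$ on all these submanifolds. For such $z$, every solution $(z,y)$ extends to a smooth local family of solutions $(z',y(z'))$. Differentiating (C.2) at $z'=z$ gives a matrix $\Theta$ such that
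$$\nabla^2\widetilde F(y)\,\Theta=M(z,y)\nabla^2\widetilde F(z)\qquad\text{for all }F\in\mathcal K(\eta\cup z). \tag{C.3}$$
By (G), this conclusion is available at $(z,\eta)=(x,X\setminus x)$ for every $x\in X$.

Now let $x\sim y$. By Lemma C.2(a), $\Gamma(x,x)$ is invertible. Within $\mathcal K(X\setminus x)$, the condition $\nabla\widetilde F(x)=0$ implies $\nabla\widetilde F(y)=0$, so (C.2) holds. Also $M(x,y)\ne0$, because $x\sim y$.

By Lemma C.2(a) again, some entry of the right side of (C.3) is a nonzero linear functional on $\mathcal K$. The vector in $\mathcal K$ that represents it lies in both $E_x$ and $E_y$.

**Step 3: counting links.** Call $y\in X'\setminus X$ *$\varepsilon$-good* if no other point of $X'$ lies within distance $\varepsilon$ of it, and
$$\|\nabla^2\widetilde F(y)\|^2\ge\varepsilon\|F\|^2\qquad\text{for all }F\in E_y,$$
using the Frobenius norm. The left side is positive definite on $E_y$, so every $y$ is good for some $\varepsilon$.

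Fix $x$, and let $g_1,\dots,g_r$, $r\le d^2$, be an orthonormal basis of $E_x$. If $y$ is $\varepsilon$-good and $x\sim y$, then Step 2 and the Cauchy–Schwarz inequality give $\sum_l\|\nabla^2\widetilde g_l(y)\|^2\ge\varepsilon$.

The good points are $\varepsilon$-separated and $\psi$ is a Schwartz function. Hence
$$\sum_{y\ \varepsilon\text{-good}}\|\nabla^2\widetilde F(y)\|^2\le C_\varepsilon\|F\|^2,\qquad F\in\mathcal H.$$
Each $x$ is therefore linked to at most $d^2C_\varepsilon/\varepsilon$ good points.

By stationarity, the expected number of links with $x$ in the unit cube and $y$ good equals the expected number with $y$ good and in the unit cube. The first is finite. By Step 1, the second is infinite unless there are almost surely no good points. Letting $\varepsilon\to0$ gives $X'\setminus X=\emptyset$. ∎

### C.4 The DFT determines the tangent space

Put $U_s=\mathbb E[W(k_0)\mid O_s]$. Testing $O_s$ against the functions $\phi_m$ of Section 2.3 shows that $\sqrt s\,Y(0)+W(k_0)$ is a function of $O_s$. Hence
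$$s\,\mathcal E(s)=\mathbb E\{W(k_0)-U_s\}^2=\beta-\mathbb EU_s^2. \tag{C.4}$$

**Lemma C.4.** *If $g$ is a function of $X$ with values in $\mathcal T$ and $\mathbb E\|g\|^2<\infty$, then $\mathbb E[U_sW(g)]\to0$ as $s\to\infty$.*

*Proof.* Consider vectors of the form
$$g=\sum_{x\in X}q(x,X\setminus x)\,\partial_j\psi_x,$$
where $q$ is bounded and has bounded support in $x$. They span a dense subspace of the vectors in the statement, because a vector orthogonal to all of them lies in $\mathcal K$ almost surely. Since $\mathbb EW(g)^2=\mathbb E\|g\|^2$, it suffices to treat these.

The $U_s$ are bounded in $L^4$. By truncation, we may replace them with $u_s(O_s)$, where the $u_s$ are measurable and uniformly bounded. For a tempered configuration $\eta$, put
$$\vartheta_s(x,\eta)=\mathbb E\,u_s\big(\sqrt s\,\psi*\eta+\sqrt s\,\psi_x+W\big).$$
The Cameron–Martin formula gives
$$s^{-1/2}\partial_j\vartheta_s(x,\eta)=\mathbb E\big[u_s(\sqrt s\,\psi*\eta+\sqrt s\,\psi_x+W)\,W(\partial_j\psi_x)\big],$$
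and this quantity is uniformly bounded. By (4.1),
$$\mathbb E[u_s(O_s)W(g)]=\iint q(x,\eta)\rho(x,\eta)\,s^{-1/2}\partial_j\vartheta_s(x,\eta)\,dx\,\nu(d\eta).$$
For $\nu$-almost every $\eta$, the function $q\rho$ is integrable in $x$. Approximate it in $L^1$ by smooth compactly supported functions and integrate by parts. Since $\vartheta_s$ is bounded, the inner integral tends to zero. Dominated convergence completes the proof. ∎

*Proof of Theorem 4.1.* Apply Lemma C.4 to $g=k_0-Qk_0$. This gives
$$\mathbb EU_s^2=\mathbb E[U_sW(k_0)]=\mathbb E[U_sW(Qk_0)]+o(1).$$
By Lemma C.2, $\mathbb EW(Qk_0)^2=(\beta-d\lambda)_+$. Expanding the square and using (C.4), we obtain
$$s\,\mathcal E(s)=\min(d\lambda,\beta)+\mathbb E\{U_s-W(Qk_0)\}^2+o(1). \tag{C.5}$$
This proves the lower bound in part 1. The upper bound follows from (C.4) and Lemma B.1.

For part 3, the two processes have the same function $\mathcal E$. By part 1, the intensity $\lambda'$ of $X'$ satisfies $\min(d\lambda',\beta)=d\lambda<\beta$, so $\lambda'=\lambda$.

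Couple $X$ and $X'$ so that they have the same field $Y$ and are conditionally independent given it. This coupling is jointly stationary. Take $W$ independent of both, so that $U_s$ is the same variable for the two processes.

Choose $s\to\infty$ along a sequence on which $s\mathcal E(s)\to d\lambda$. By (C.5), $U_s$ converges in $L^2$ both to $W(Qk_0)$ and to $W(Q'k_0)$, where $Q'$ projects onto $\mathcal K(X')$. Thus $Qk_0=Q'k_0$ almost surely, and stationarity gives $\mathcal K(X)=\mathcal K(X')$. Applying Lemma C.3 in both directions yields $X=X'$ almost surely. This proves part 3.

Finally, take $X'$ to have the law of $X$. The argument shows that two conditionally independent copies of $X$ given $Y$ coincide. The conditional law of $X$ given $Y$ is therefore a point mass, which proves part 2. ∎
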